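\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Density of Quadratic Modules, Determinacy\\ and the Critical Exponent Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion's regularized moment-sum-of-squares (SOS) hierarchy rests on a density property of measures $\mu$ on $\R^n$ satisfying the Carleman condition: every finitely generated quadratic module is $L^2(\mu)$ dense in the corresponding cone of nonnegative polynomials. We study how far the Carleman condition can be relaxed, among measures with finite moments. Density of polynomials in $L^4((1+|x|^2)^N\mu)$ for all $N$ is sufficient, and for $n=1$ it is also necessary. For every $n\ge2$ we construct two measures. The first one has a smooth positive density, it is determinate, and polynomials are dense in $L^\rho(\mu)$ for all $1\le\rho<4$. Yet no polynomial is an $L^2(\mu)$ limit of SOS unless it is itself SOS, and a generic quadratic module is dense only if it is Archimedean. With this measure the regularized bounds tend to $-\infty$ on the Motzkin and Prestel--Delzell problems, however slowly the tolerance tends to zero. The second measure has the density property, although it is indeterminate and polynomials are not even dense in $L^1(\mu)$. So the exponent four cannot be lowered, and in several variables determinacy is neither sufficient nor necessary for the density property.
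\end{abstract}

The \emph{moment-SOS hierarchy} \cite{L01} minimizes a polynomial on a set
\[
K=K(g):=\{x\in\R^n: g_j(x)\ge0,\ j=1,\dots,m\}
\]
by replacing the cone $P(K)$ of polynomials nonnegative on $K$ with the quadratic module
\[
Q(g):=\Big\{\sum_{j=0}^m s_jg_j: s_j\in\Sigma\Big\},
\]
where $g_0:=1$ and $\Sigma$ is the cone of sums of squares (SOS). The case $m=0$, $Q(g)=\Sigma$ is allowed. When $Q(g)$ is \emph{Archimedean}, i.e. contains $R^2-|x|^2$ for some $R$, it contains all polynomials strictly positive on $K$ \cite{P93} and the hierarchy converges. To dispense with this assumption, Henrion \cite{H25} allows in the certificate a residual which is small in $L^2(\mu)$, for a reference measure $\mu$. The method relies on the following property.

\begin{definition}
A measure $\mu$ with finite moments has the \emph{density property} if
$\inf_{s\in Q(g)}\|p-s\|_{L^2(\mu)}=0$ for every finite list $g$ and every $p\in P(K(g))$.
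\end{definition}

Building on Lasserre \cite{L13}, it is proved in \cite[Thms. 3 and 5]{H25} that the multivariate Carleman condition implies the density property. In that paper the Carleman condition serves as a criterion for \emph{determinacy}, i.e. uniqueness of a measure with given moments, and for density of polynomials in $L^2(\mu)$. This suggests two questions. Are these two consequences enough? And is either of them needed?

The relations between determinacy and density of \emph{polynomials} are classical. On the line, determinacy implies density in $L^2(\mu)$, but not in $L^\rho(\mu)$ for $\rho>2$ \cite{BC81}. In several variables it does not imply density in $L^2(\mu)$ \cite{BT91}. Conversely, density in some $L^\rho(\mu)$ with $\rho>2$ implies ultradeterminacy, the strongest of the usual determinacy notions \cite{F83}, \cite[Sec. 3]{PS08}. These results do not settle our questions, since the density property asks to approximate polynomials only, but by elements of a cone. Closest to our work are the criteria of Schm\"udgen \cite[Prop. 1]{S91}, also attributed to Christensen, and of Marshall \cite{M14}. They replace the Carleman condition by $L^4$ approximation conditions in order to represent a positive functional by a measure and, in \cite{M14}, to locate its support. There the exponent four is a sufficient condition. Our main purpose is to show that, for the density property, it is a true barrier.

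The paper is organized as follows. Section \ref{sec:poly} records that weighted $L^4$ density of polynomials implies the density property, and Section \ref{sec:line} proves the converse for $n=1$. Section \ref{sec:quad} contains a quadrature lemma, valid for $n\ge2$, on which our two main constructions rest. In Section \ref{sec:closed} we build a measure with smooth positive density for which polynomials are dense in every $L^\rho(\mu)$ with $1\le\rho<4$, while $\Sigma$ and almost all non-Archimedean quadratic modules are \emph{closed} in $\R[x]$ for the $L^2(\mu)$ norm. In Section \ref{sec:indet} we build an indeterminate measure with the density property. Section \ref{sec:hier} shows that with the first measure, regularization does not improve the limit of the hierarchy for these modules. Examples are in Section \ref{sec:ex}.

\section{Polynomial Density}\label{sec:poly}

Unless they are called signed, measures are positive Borel measures with finite moments of all orders. We write $\R[x]_d$ for the polynomials of degree at most $d$, and $\omega(x):=1+|x|^2$.

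\begin{definition}
Let $1\le\rho<\infty$. The measure $\mu$ satisfies $(W_\rho)$ if polynomials are dense in $L^\rho(\omega^N\mu)$ for every $N\in\N$.
\end{definition}

By H\"older's inequality and density of bounded functions, $(W_\rho)$ holds as soon as polynomials are dense in $L^{\rho'}(\mu)$ for some $\rho'>\rho$. The Carleman condition gives density in every $L^{\rho'}(\mu)$ with $\rho'<\infty$ \cite{dJ03}, hence $(W_\rho)$ for all $\rho$. If polynomials are dense in $L^2(\omega\mu)$, then $\mu$ is called ultradeterminate, and it is determinate \cite{F83}, \cite[Prop. 9]{PS08}.

\begin{theorem}\label{thm:suff}
If $\mu$ satisfies $(W_4)$, then it has the density property.
\end{theorem}

\begin{proof}
Let $p\in P(K)$ and $A_0:=\{p\ge0\}$. Partition $\{p<0\}$ into Borel sets $A_j\subset\{g_j<0\}$, $j=1,\dots,m$. Let $\phi_j:=\sqrt{p/g_j}$ on $A_j$ and $\phi_j:=0$ elsewhere. Then $p=\sum_{j=0}^m\phi_j^2g_j$ and $\phi_j\in L^4(g_j^2\mu)$. Polynomials are dense in this space, because $g_j^2\le C\omega^N$ for some $C,N$. We conclude with
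\[
\|(\phi_j^2-q^2)g_j\|_{L^2(\mu)}\le\|\phi_j-q\|_{L^4(g_j^2\mu)}\,\|\phi_j+q\|_{L^4(g_j^2\mu)},\qquad q\in\R[x].\qedhere
\]
\end{proof}

Squaring an $L^4$ approximation is also the idea of \cite[Lemma 0.2]{M14}.

\begin{remark}\label{rem:proj}
Under $(W_2)$, the same proof approximates $p$ by $Q(g)$ in $L^1(\omega^d\mu)$ for any $d$. The orthogonal projection $\Pi_d$ onto $\R[x]_d$ is continuous for this norm. So the projected statements \cite[Thms. 4 and 6]{H25}, that $\Pi_d(Q(g))$ approximates $P(K)\cap\R[x]_d$, only need $(W_2)$.
\end{remark}

\section{Density on the Line}\label{sec:line}

The following lemma is a form of the classical theorem of M. Riesz and Mergelyan on bounded point evaluations, see e.g. \cite{BS98}. We include the proof.

\begin{lemma}\label{lem:bpe}
Let $\sigma\ne0$ be a signed measure on $\R$, with finite absolute moments, which annihilates $\R[x]$. There is $C_1$ such that $\max_{[-1,1]}|q|\le C_1\int|q|\,d|\sigma|$ for all $q\in\R[x]$.
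\end{lemma}

\begin{proof}
Let $G(z):=\int(x-z)^{-1}d\sigma(x)$ for $z\notin\R$. Since $\sigma$ annihilates $(q(x)-q(z))/(x-z)$,
\begin{equation}\label{eq:cauchy}
|q(z)|\,|G(z)|\,|\mathrm{Im}\,z|\le\int|q|\,d|\sigma|.
\end{equation}
On the upper half-plane, $G$ is not identically zero, and it is a difference of two analytic functions with nonnegative imaginary part. Hence it is a quotient of two nonzero analytic functions $B$ with $|B|\le1$. Each of them satisfies Poisson's inequality
\[
\log|B(i+iy)|\le\frac1\pi\int\frac{\log|B(x+iy)|}{1+x^2}\,dx\le 0,\qquad y>0,
\]
whose left-hand side is locally integrable in $y\in[0,\infty)$. As $G(\bar z)=\overline{G(z)}$, it follows that $\log|G|$ is area integrable on bounded subsets of $\mathbb C$. Now bound the subharmonic function $\log|q|$ at a point of $[-1,1]$ by its mean on the unit disc around that point, and use \eqref{eq:cauchy}.
\end{proof}

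\begin{theorem}\label{thm:line}
A measure on $\R$ has the density property if and only if it satisfies $(W_4)$. In particular, on $\R$ the density property implies determinacy.
\end{theorem}

\begin{proof}
Suppose that polynomials are not dense in $L^4(\omega^N\mu)$. After a translation, $0$ is in the support of $\mu$. There is a nonzero $h\in L^{4/3}(\omega^N\mu)$ such that $h\omega^N\mu$ annihilates $\R[x]$. This signed measure is not a multiple of $\delta_0$, so $\sigma:=xh\omega^N\mu$ satisfies the assumptions of Lemma \ref{lem:bpe} and has no atom at $0$. Choose $I=[-a,a]$ with $0<a\le1$ and $C_1|\sigma|(I)\le\frac12$. By Lemma \ref{lem:bpe} and H\"older's inequality,
\[
\max_I|q|\le2C_1\int_{\R\setminus I}|q|\,d|\sigma|\le C_2\|\omega^{N+1}q\,1_{\R\setminus I}\|_{L^4(\mu)}.
\]
A univariate SOS is a sum of two squares, so
\begin{equation}\label{eq:sosbound}
\max_I s_1\le2C_2^2\|\omega^{2N+2}s_1\,1_{\R\setminus I}\|_{L^2(\mu)},\qquad s_1\in\Sigma.
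\end{equation}

For $0<\delta\le a/2$ let $p:=x^2-\delta^2$ and $g_1:=p^{2N+3}$, so that $p\in P(K(g_1))$. Outside $I$ we have $g_1\ge c\,\omega^{2N+2}$ with $c>0$ independent of $\delta$. Let $s=s_0+s_1g_1\in Q(g_1)$ satisfy $\|p-s\|_{L^2(\mu)}\le1$. Since $0\le s_1g_1\le s$ outside $I$, inequality \eqref{eq:sosbound} gives $\max_Is_1\le C_3$, with $C_3$ independent of $s$ and $\delta$. Fix $\delta$ such that $C_3\delta^4\le\frac12$. On $(-\delta,\delta)$ we get $s\ge-C_3|p|^{2N+3}\ge p/2$, hence $s-p\ge|p|/2>0$. This interval has positive measure, so $p$ is at positive distance from $Q(g_1)$. The converse is Theorem \ref{thm:suff}.
\end{proof}

No single weight $\omega^N$ is enough, see Section \ref{ex:endpoint}. Note that the obstruction above needs a degenerate generator, and that for $n=1$ the cone $\Sigma$ equals $P(\R)$. From now on, and until Section \ref{sec:ex}, we assume $n\ge2$.

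\section{Quadrature at Infinity}\label{sec:quad}

If no nonzero element of a finite-dimensional space $V$ of functions vanishes on a set $Z$, then $Z$ contains a \emph{unisolvent} set for $V$, i.e. points whose evaluations form a basis of the dual of $V$.

\begin{definition}
A polynomial of degree $E\ge2$ is \emph{split} if its leading form is a nonzero multiple of $F_E(x):=\prod_{j=1}^E(x_2-jx_1)$.
\end{definition}

The next lemma represents a functional by small weights placed far away, in a region where a given split polynomial is no larger than a coordinate.

\begin{lemma}\label{lem:tube}
Let $q$ be split of degree $E$, let $D,N\in\N$, and let $M$ be a linear functional on $\R[x]_D$ such that
\[
M(x^\alpha q^l)=0\quad\text{whenever}\quad|\alpha|+l\le N\ \text{ and }\ |\alpha|+lE\le D.
\]
There is $C$ such that, for all large $R$, the functional $M$ is integration against a signed measure $\tau$ with finite support in the open set
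\[
T_R:=\{x\in\R^n: R/2<|x|<R,\ |q(x)|<R\}
\]
and with total variation at most $CR^{-N-1}$.
\end{lemma}

\begin{proof}
Let $\mathcal I:=\{(\alpha,l):\alpha_2<E,\ |\alpha|+lE\le D\}$. Up to a constant factor, $q$ is monic of degree $E$ in $x_2$, and Euclidean division by $q$ in this variable does not increase total degrees. By repeated division, the polynomials $x^\alpha q^l$ with $(\alpha,l)\in\mathcal I$ span $\R[x]_D$.

Let $V$ be the span of the monomials $y^\alpha t^l$, $(\alpha,l)\in\mathcal I$, on $\R^n\times\R$, and let
\[
Z:=\{(y,t):F_E(y)=0,\ y_1\ne0,\ \tfrac12<|y|<1,\ |t|<1\}.
\]
An element of $V$ vanishing on $Z$ vanishes on the $E$ hyperplanes $y_2=jy_1$. It has degree less than $E$ in $y_2$, so it is zero. Choose a unisolvent set $\{(y_a,t_a)\}_a\subset Z$ for $V$.

As $R\to\infty$, the function $y\mapsto R^{-E}(q(Ry)-Rt_a)$ tends locally uniformly to a nonzero multiple of $F_E$, which takes both signs in every ball around $y_a$. So it has a zero $y_a^R$ with $y_a^R\to y_a$. For large $R$, the point $x_a:=Ry_a^R$ is in $T_R$, and $q(x_a)=Rt_a$. The signed measure $\tau=\sum_ac_a\delta_{x_a}$ represents $M$ if
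\[
\sum_ac_a\,(y_a^R)^\alpha t_a^l=R^{-|\alpha|-l}M(x^\alpha q^l),\qquad(\alpha,l)\in\mathcal I.
\]
The matrix of this square system tends to an invertible matrix, and the right-hand side is $O(R^{-N-1})$ by assumption.
\end{proof}

\section{Determinacy without Density}\label{sec:closed}

To make a cone closed, it suffices to make enough separating functionals continuous. We first show that density of polynomials below the exponent four is compatible with continuity of functionals of arbitrarily fast growth.

\subsection{Prescribing continuous functionals}

\begin{definition}
Linear functionals $L_1,L_2,\ldots$ on $\R[x]$ are \emph{independent at infinity} if for every $k$, all $r_1,\dots,r_k\in\R[x]$ not all zero, and every closed ball $B$, the functional $f\mapsto\sum_iL_i(r_if)$ is unbounded for the uniform norm on $B$.
\end{definition}

\begin{theorem}\label{thm:real}
Let $n\ge2$ and let $L_1,L_2,\ldots$ be independent at infinity. There is a probability measure $\mu$ with finite moments and a positive $C^\infty$ density on $\R^n$ such that every $L_i$ is continuous for the $L^2(\mu)$ norm, and polynomials are dense in $L^\rho(\mu)$ for all $1\le\rho<4$.
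\end{theorem}

\begin{proof}
Let $\psi(t):=t^4/\log(e+t)$, an increasing function on $[0,\infty)$. Let $(f_k)_{k\ge1}\subset C_c(\R^n)$ be such that every element of $C_c(\R^n)$ is the uniform limit of a subsequence. We construct inductively split polynomials $q_k$ of degrees $2=E_1<E_2<\cdots$, and smooth compactly supported functions $u_k\ge0$, $b_k\ge0$ and $\sigma_{i,k}$, $i\le k$, such that with $w_k:=u_k+b_k$:
\begin{itemize}
\item[(a)] for $i\le k$, the functional $M_{i,k}(f):=L_i(f)-\sum_{l=i}^k\int f\sigma_{i,l}\,dx$ vanishes on $\R[x]_{2E_k-1}$;
\item[(b)] $|\int f\sigma_{i,k}\,dx|\le\beta_{i,k}(\int f^2w_k\,dx)^{1/2}$ for all $f\in\R[x]$, where $\beta_{i,k}=2^{-k}$ if $i<k$, and $\beta_{k,k}<\infty$;
\item[(c)] $\int\psi(|q_j-f_j|)(w_1+\dots+w_k)\,dx<1/j$ for $j\le k$, and $\int\omega^kw_k\,dx<2^{-k}$;
\item[(d)] $u_k=0$ and $b_k>0$ on $\{|x|\le k\}$, and $\|b_k\|_{C^k}<2^{-k}$.
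\end{itemize}
For $k=1$ take $q_1:=F_2$, $u_1:=0$ and go to Step 3. For $k\ge2$ let $E:=E_{k-1}\ge k$ and $N:=2E-1$.

\emph{Step 1: choice of $q_k$.} Let $B$ be a closed ball containing the supports of all the $w_l$ and $\sigma_{i,l}$ with $l<k$. Consider the linear map
\[
\ell:\R[x]\to\R^J,\qquad\ell(f):=\big(M_{i,k-1}(x^\alpha f)\big)_{i<k,\ |\alpha|\le N}.
\]
By independence at infinity, no nontrivial combination of its components is bounded for the norm of $C(B)$. Therefore $\ell$ is onto, with a linear right inverse $S$. Moreover its graph is dense in $C(B)\times\R^J$. Indeed, a continuous functional annihilating the graph has zero second component, and then zero first component by Weierstrass' theorem.

Take a polynomial $\tilde f$ with $(\tilde f,\ell(\tilde f))$ close to $(f_k,0)$. Then take $E_k$ larger than $E$, than $\deg\tilde f$ and than all degrees in the range of $S$. Finally take $\epsilon>0$ small and set
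\[
q_k:=\tilde f+\epsilon F_{E_k}-S\ell(\tilde f+\epsilon F_{E_k}).
\]
This polynomial is split, it satisfies $\ell(q_k)=0$, and it is as close to $f_k$ on $B$ as we wish. We arrange that $\int\psi(|q_k-f_k|)(w_1+\dots+w_{k-1})\,dx<1/k$.

\emph{Step 2: the functionals $L_i$, $i<k$.} Let $D:=2E_k-1$. Lemma \ref{lem:tube} applies to $q_k$ and to the restriction of $M_{i,k-1}$ to $\R[x]_D$. Indeed only the powers $l=0$ and $l=1$ occur, and they are covered by (a) and by $\ell(q_k)=0$, respectively. We obtain signed measures $\tau_i$ on $T_R$ with total variation $O(R^{-2E})$.

Fix a smooth probability density $\chi$ supported in the unit ball. By the Riesz representation in $\R[x]_D$, there is a polynomial multiple $\kappa$ of $\chi$ with $\int f\kappa\,dx=f(0)$ for all $f\in\R[x]_D$. It satisfies $|\kappa|\le C\chi$ for some $C$. With $\kappa_\eta:=\eta^{-n}\kappa(\cdot/\eta)$ and $\chi_\eta:=\eta^{-n}\chi(\cdot/\eta)$, let
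\[
\sigma_{i,k}:=\tau_i*\kappa_\eta,\qquad v:=C\sum_{i<k}|\tau_i|*\chi_\eta,
\]
where $\eta=\eta(R)$ is so small that $v$ is supported in $T_R$. Then (a) holds for $i<k$. Also $|\sigma_{i,k}|\le v$ and $\int v\,dx\le AR^{-2E}$, with $A>0$ independent of $R$. Set $u_k:=4^kAR^{-2E}v$. By Cauchy--Schwarz,
\[
\Big|\int f\sigma_{i,k}\,dx\Big|^2\le\int v\,dx\int f^2v\,dx\le4^{-k}\int f^2u_k\,dx,
\]
which gives (b) for $i<k$.

On $T_R$ we have $|q_j-f_j|\le A'R^E$ for all $j\le k$, with $A'$ independent of $R$. For $j<k$ this is because $\deg q_j\le E$, and for $j=k$ it follows from the definition of $T_R$. Hence
\begin{equation}\label{eq:four}
\int\psi(|q_j-f_j|)\,u_k\,dx\le4^kA^2R^{-4E}\psi(A'R^E)\longrightarrow0\qquad(R\to\infty).
\end{equation}
Similarly $\int\omega^ku_k\,dx=O(R^{2k-4E})\to0$. Fix $R>2k$ so large that (c) holds with $u_k$ in place of $w_k$.

\emph{Step 3: the functional $L_k$.} Let $b_k$ be a smooth nonnegative compactly supported function, positive on $\{|x|\le k\}$, and scaled down so that (c) and (d) hold. By the Riesz representation, there is a polynomial multiple $\sigma_{k,k}$ of $b_k$ which represents $L_k$ on $\R[x]_{2E_k-1}$. Then (a) and (b) hold for $i=k$. This completes the induction.

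\emph{Step 4: the measure.} By (c) and (d), $w:=\sum_kw_k$ is smooth and positive, with finite moments. Let $\mu$ be the normalization of $w\,dx$. Given $f\in\R[x]$, apply (a) with $k$ large and then (b) to get
\[
|L_i(f)|\le(\beta_{i,i}+1)\Big(\int f^2w\,dx\Big)^{1/2}.
\]
By (c), $\int\psi(|q_j-f_j|)\,d\mu\to0$. For $1\le\rho<4$ and $\eta>0$ there is $C$ with $t^\rho\le\eta+C\psi(t)$ for all $t\ge0$, so $\|q_j-f_j\|_{L^\rho(\mu)}\to0$. Thus the closure of $\R[x]$ in $L^\rho(\mu)$ contains $C_c(\R^n)$, which is dense.
\end{proof}

\begin{remark}
The exponent $4E$ in \eqref{eq:four} comes from two doublings. Linear conditions on a polynomial of degree $E$ suffice to match moments up to degree $2E-1$, and the $L^2$ norm squares the remaining error $R^{-2E}$.
\end{remark}

\subsection{Separating functionals}

Write $f_{[d]}$ for the homogeneous part of degree $d$ of a polynomial $f$, and $|f_{[d]}|$ for the Euclidean norm of its coefficient vector.

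\begin{definition}\label{def:nc}
A list $g$ of nonzero polynomials of degrees $d_j$ is \emph{non-cancelling} if, for each $e\in\{0,1\}$, there is a point $a_e\in\R^n$ at which the leading forms of all the $g_j$ with $d_j\equiv e \pmod 2$ are positive.
\end{definition}

In a sum $\sum_js_jg_j$ with $s_j\in\Sigma$, the terms of highest degree then have leading forms which are nonnegative near the same point $a_e$. Therefore
\begin{equation}\label{eq:stable}
\deg\sum_js_jg_j=\max_j\deg(s_jg_j),
\end{equation}
i.e. $Q(g)$ is totally stable in the sense of Netzer \cite[Sec. 4]{N09}. The empty list is non-cancelling.

\begin{lemma}\label{lem:sep}
Let $g$ be non-cancelling and $p\in\R[x]_{D_0}\setminus Q(g)$. There is an open neighborhood $\mathcal U$ of $(g,p)$ in $\prod_{j=1}^m\R[x]_{d_j}\times\R[x]_{D_0}$ with the following property. For every sequence $\lambda_d>0$, there is a linear functional $L$ on $\R[x]$ such that $L\ge0$ on $Q(g')$ and $L(p')<0$ for all $(g',p')\in\mathcal U$, and
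\begin{equation}\label{eq:growth}
L(f^2)\ge\lambda_d|f_{[d]}|^2\qquad\text{for all }f\in\R[x]_d,\quad 2d>D_0.
\end{equation}
\end{lemma}

\begin{proof}
Choose balls $U_0,U_1$ and a compact neighborhood $\mathcal G$ of $g$ such that $(g'_j)_{[d_j]}>0$ on $U_e$ whenever $g'\in\mathcal G$ and $d_j\equiv e$. Call a functional $L$ on $\R[x]_D$ \emph{strict} if $L(f^2g_j')>0$ for all $g'\in\mathcal G$, $0\le j\le m$ and $f\ne0$ with $2\deg f+d_j\le D$.

A strict functional $L$ on $\R[x]_{D-1}$ has a strict extension to $\R[x]_D$. To see this, extend it arbitrarily and let
\[
\Lambda_D(f):=\int_{U_e}f_{[D]}\,dx,\qquad e\equiv D\pmod2.
\]
The triples $(g',j,f)$ as above, with $f$ of unit coefficient norm, form a compact set. On this set $\Lambda_D(f^2g'_j)\ge0$, with equality only if $2\deg f+d_j<D$, in which case $L(f^2g_j')>0$. So $L+t\Lambda_D$ is strict for all large $t$.

Starting from the zero space, we obtain a strict functional $L^0$ on $\R[x]_{D_0}$. The cone of sums $\sum_js_jg_j$ with $s_j\in\Sigma$ and $\deg(s_jg_j)\le D_0$ is closed, since the value of $L^0$ on such a sum bounds the Gram matrices of the $s_j$. Separate $p$ from this cone and add a small positive multiple of $L^0$. After shrinking $\mathcal G$, the resulting functional is strict, and it is negative near $p$. This determines $\mathcal U$.

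Now extend this functional degree by degree. In degree $D=2d$, a further increase of $t$ gives \eqref{eq:growth}, because $\Lambda_{2d}(f^2)=\int_{U_0}f_{[d]}^2\,dx$ is positive definite in $f_{[d]}$.
\end{proof}

\subsection{Closed quadratic modules}

\begin{theorem}\label{thm:closed}
For every $n\ge2$ there is a probability measure $\mu$ with finite moments and a positive $C^\infty$ density on $\R^n$ such that:
\begin{itemize}
\item[(i)] polynomials are dense in $L^\rho(\mu)$ for all $1\le\rho<4$, and in particular $\mu$ is ultradeterminate;
\item[(ii)] for every non-cancelling list $g$, the cone $Q(g)$ is closed in $\R[x]$ for the $L^2(\mu)$ norm. In particular $\Sigma$ is closed.
\end{itemize}
\end{theorem}

\begin{proof}
There are countably many choices of $m,d_1,\dots,d_m,D_0$, and the corresponding parameter spaces are second countable. So countably many neighborhoods $\mathcal U_1,\mathcal U_2,\ldots$ given by Lemma \ref{lem:sep} cover all pairs $(g,p)$ with $g$ non-cancelling and $p\notin Q(g)$. Choose inductively $L_k$ by applying the lemma to $\mathcal U_k$ and the nondecreasing sequence
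\[
\lambda_d:=d!\,\Big(1+\sum_{i<k}\ \max_{|\alpha|\le3d}|L_i(x^\alpha)|\Big).
\]
Let $r_1,\dots,r_k\in\R[x]$ with $r_k\ne0$, and let $f_d:=r_kx_1^{2d}$. For large $d$, \eqref{eq:growth} gives
\[
L_k(r_kf_d)=L_k\big((r_kx_1^d)^2\big)\ge c\lambda_d
\]
with $c>0$, whereas $L_i(r_if_d)=O(\lambda_d/d!)$ for $i<k$. So $\sum_iL_i(r_if_d)\ge c\,d!/2$ for large $d$, while $f_d$ grows at most exponentially in $d$ on any ball. Hence the $L_k$ are independent at infinity.

Let $\mu$ be given by Theorem \ref{thm:real}. If $g$ is non-cancelling and $p\notin Q(g)$, then $(g,p)\in\mathcal U_k$ for some $k$, and the continuous functional $L_k$ strictly separates $p$ from $Q(g)$.
\end{proof}

Closedness for the \emph{finest locally convex topology} is well known, for $\Sigma$ \cite{BCJ79,S79} and for stable modules with Zariski dense $K$ \cite{PS01}, and Lemma \ref{lem:sep} is in the spirit of these works. Theorem \ref{thm:closed} obtains it for the $L^2$ norm of a single determinate measure. By Theorem \ref{thm:suff}, the number $4$ in (i) cannot be increased. By Remark \ref{rem:proj}, the projected density statements remain true for this measure.

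\begin{corollary}\label{cor:generic}
Let $\mu$ be as in Theorem \ref{thm:closed} and fix $d_1,\dots,d_m\ge1$. For Lebesgue almost every $g\in\prod_j\R[x]_{d_j}$, either $Q(g)$ is Archimedean and $L^2(\mu)$ dense in $P(K)$, or it is $L^2(\mu)$ closed in $\R[x]$ and different from $P(K)$.
\end{corollary}

\begin{proof}
We may assume $\deg g_j=d_j$. Let $\gamma_e:=\max_{|a|=1}\min\{(g_j)_{[d_j]}(a):d_j\equiv e \pmod 2\}$, with $\min\emptyset=+\infty$. We discard the lists with some $\gamma_e=0$, and those for which $K$ is nonempty but contains no point where all $g_j>0$. These sets are semialgebraic. They have empty interior, as one sees by adding to each $g_j$ the polynomial $t(a^Tx)^{d_j}$ for a maximizer $a$, respectively the constant $t$, with $t>0$ small. So they are null sets.

A theorem of Jacobi and Prestel \cite{JP01}, \cite[Sec. 6.3]{PD01} states that polynomials whose degrees have the same parity generate an Archimedean module if at each nonzero point one of their leading forms is negative. So if some $\gamma_e<0$, then $Q(g)$ is Archimedean, and it contains $p+\varepsilon$ for all $p\in P(K)$ and $\varepsilon>0$ \cite{P93}.

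Otherwise $g$ is non-cancelling and $Q(g)$ is closed. If $K=\emptyset$, then $-1\in P(K)\setminus Q(g)$ by \eqref{eq:stable}. If not, $K$ has an interior point. By a theorem of Scheiderer \cite{S05}, see \cite[Thm. 2.4]{N09}, a stable module with $\dim K\ge2$ differs from $P(K)$, and $Q(g)$ is stable by \eqref{eq:stable}.
\end{proof}

\section{Density without Determinacy}\label{sec:indet}

We now show that the necessity part of Theorem \ref{thm:line} fails for $n\ge2$. The idea is to solve $p=\sum_jt_j^2g_j$ with new variables $t_j$, and then to replace these variables by polynomials in $x$ with Lemma \ref{lem:tube}, while keeping two different measures with matching moments.

An \emph{$N$-pair} consists of two finitely supported measures $\mu^\pm$ with the same moments up to degree $N$. If $\mu^\pm$ are any two finitely supported measures, and a finitely supported signed measure $\tau=\tau^+-\tau^-$ has the same moments as $\mu^+-\mu^-$ up to degree $N$, then $(\mu^++\tau^-,\mu^-+\tau^+)$ is an $N$-pair. We say that it is obtained by \emph{compensating} with $\tau$. Let $\mathcal C_N$ denote the continuous functions of growth $O((1+|\cdot|)^N)$ on the space under consideration.

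\begin{lemma}\label{lem:elim}
Let $\mu^\pm$ be an $N$-pair on $\R^n\times\R^k$, let $\Phi\subset\mathcal C_N$ be finite and let $\eta>0$. There are a polynomial map $q:\R^n\to\R^k$, an integer $N'\ge N$ and an $N'$-pair $\nu^\pm$ on $\R^n$ such that for all $\phi\in\Phi$, the function $\phi(x,q(x))$ is in $\mathcal C_{N'}$ and
\[
\Big|\int\phi(x,q(x))\,d\nu^\pm(x)-\int\phi\,d\mu^\pm\Big|<\eta.
\]
\end{lemma}

\begin{proof}
Eliminating one variable at a time, we may assume $k=1$. Fix a set $Y\subset\R^n\times\R$ which is unisolvent in degree $N$ and whose points have distinct $x$-components. Move the atoms of $\mu^\pm$ slightly, so that they and the points of $Y$ all have distinct $x$-components, and compensate on $Y$. The weights needed tend to zero with the displacement. So, at an arbitrarily small cost, we may assume that the atoms $(x_a,t_a)$ of the pair have distinct $x_a$.

Let $E\ge2$ exceed the number of atoms. Adding an interpolation polynomial of lower degree to $F_E$, we get a split polynomial $q$ with $q(x_a)=t_a$ for all $a$. The difference of the $x$-marginals of $\mu^\pm$ then annihilates $x^\alpha q^l$ for $|\alpha|+l\le N$. Apply Lemma \ref{lem:tube} with $D=N':=NE$, and compensate the marginals with the resulting $\tau$. This gives an $N'$-pair $\nu^\pm$, and clearly $\phi(x,q(x))\in\mathcal C_{N'}$. On $T_R$ we have $\phi(x,q(x))=O(R^N)$, so compensation changes the integrals by $O(1/R)$.
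\end{proof}

\begin{lemma}\label{lem:step}
Let $\mu^\pm$ be an $N$-pair on $\R^n$, let $\Phi\subset\mathcal C_N$ be finite, let $p\in P(K(g))$ and $\eta>0$. There are $s\in Q(g)$, $N'>N$ and an $N'$-pair $\nu^\pm$ such that $(p-s)^2\in\mathcal C_{N'}$,
\[
\int(p-s)^2\,d\nu^+<\eta,\qquad\Big|\int\phi\,d\nu^\pm-\int\phi\,d\mu^\pm\Big|<\eta\quad\text{for all }\phi\in\Phi.
\]
\end{lemma}

\begin{proof}
If $K=\R^n$, we discard the generators and take $m=0$. For $t\in\R^m$ let
\[
H(x,t):=p(x)-\sum_{j=1}^mt_j^2g_j(x),
\]
and set $e:=\max(2,\deg H)$, $N_1:=\max(N+1,2e)$, $N_2:=eN_1$. Each of the following steps changes the integrals of the functions $\phi(x)$, $\phi\in\Phi$, by an arbitrarily small amount.

\emph{Step 1: raising the degree.} Apply Lemma \ref{lem:tube} to $\mu^+-\mu^-$ with $D=N_2$ and $q=F_{N_2+1}$, so that only $l=0$ occurs, and compensate. We get an $N_2$-pair, and the integrals change by $O(1/R)$.

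\emph{Step 2: lifting to $\{H\ge0\}$.} There is nothing to do if $m=0$. Otherwise, lift each atom $x$ to a point $(x,t)$ with $H(x,t)\ge0$. This is possible with $t=0$ if $x\in K$, and with one large $t_j$ if $g_j(x)<0$. Let $M$ be integration against the difference of the lifted measures. It vanishes on $\R[x]_{N_2}$.

The open set $\{(x,t):\sum_{j\ge1}t_j^2g_j(x)<0\}$ is nonempty because $K\ne\R^n$. Choose in it a set $\{(x_a,t_a)\}_a$ unisolvent in degree $N_2$. For large $R$ we have $H(x_a,Rt_a)>0$. The weights $c_a$ which represent $M$ in degree $N_2$ on the points $(x_a,Rt_a)$ solve
\[
\sum_ac_a\,x_a^\alpha t_a^\beta=R^{-|\beta|}M(x^\alpha t^\beta),\qquad|\alpha|+|\beta|\le N_2.
\]
The right-hand side vanishes for $\beta=0$, so $c_a=O(1/R)$, while the points $x_a$ do not depend on $R$. Compensating, we get an $N_2$-pair supported in $\{H\ge0\}$.

\emph{Step 3: taking the square root.} Replace each atom $(x,t)$ by two atoms of half its mass at $(x,t,t_0)$ with $t_0=\pm\sqrt{H(x,t)}$. Moments which are odd in $t_0$ vanish, and the moment of $x^\alpha t^\beta t_0^{2l}$ is the previous integral of $x^\alpha t^\beta H^l$. So we have an $N_1$-pair on $\R^n\times\R^{m+1}$, supported in $\{H=t_0^2\}$.

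\emph{Step 4: elimination.} Apply Lemma \ref{lem:elim} to the functions of $\Phi$ and to $(H-t_0^2)^2\in\mathcal C_{N_1}$, whose integrals are zero. It substitutes polynomials $q_j(x)$ for the $t_j$, $0\le j\le m$. Then $H-t_0^2$ becomes $p-s$, with $s:=\sum_{j=0}^mq_j^2g_j\in Q(g)$.
\end{proof}

\begin{theorem}\label{thm:indet}
For every $n\ge2$ there is an indeterminate probability measure $\mu$ on $\R^n$ which has the density property, and for which polynomials are not dense in $L^1(\mu)$.
\end{theorem}

\begin{proof}
Enumerate, each infinitely often, all pairs $(g^{(k)},p_k)$, $k\ge1$, with rational coefficients and $p_k\in P(K(g^{(k)}))$. Start with the $0$-pair $(\mu_0^+,\mu_0^-):=(\delta_0,\delta_z)$, where $z\ne0$, and let $N_0:=0$. Fix a bounded continuous $\phi_0$ with $\phi_0(0)=1$ and $\phi_0(z)=0$. At stage $k$ apply Lemma \ref{lem:step} to the $N_{k-1}$-pair $\mu_{k-1}^\pm$ and to $(g^{(k)},p_k)$, with $\eta=2^{-k-2}$. As test functions take $\phi_0$, the monomials of degree at most $N_{k-1}$, and the polynomials $(p_j-s_j)^2$, $j<k$. We obtain $s_k\in Q(g^{(k)})$ and an $N_k$-pair $\mu_k^\pm$ with $N_k>N_{k-1}$.

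Each moment of $\mu_k^\pm$ converges as $k\to\infty$. So these measures are tight and polynomials are uniformly integrable. Along a subsequence they converge weakly, together with all their moments, to measures $\mu^\pm$. These have the same moments, and
\[
\int\phi_0\,d\mu^+\ge\tfrac34,\qquad\int\phi_0\,d\mu^-\le\tfrac14,\qquad\int(p_k-s_k)^2\,d\mu^\pm\le2^{-k-1}.
\]
Let $\mu$ be the normalization of $\mu^++\mu^-$. It has the same moments as the normalization of $\mu^+$, so it is indeterminate. The density of $\mu^+-\mu^-$ with respect to $\mu$ is bounded, nonzero and orthogonal to $\R[x]$, so polynomials are not dense in $L^1(\mu)$. The last inequality gives the density property for rational data.

It remains to treat real $g$ and $p\in P(K(g))$. Take an integer $c\ge1$ with $2c$ larger than the degrees of $p$ and of all $g_j$. The cone $\Sigma\cap\R[x]_{2c}$ has nonempty interior, so every $f\in\R[x]_{2c}$ is a limit in $\R[x]_{2c}$ of rational polynomials belonging to $f+\Sigma$. Let $\varepsilon>0$. The set $X:=\{p+\varepsilon\omega^c\le0\}$ is compact and disjoint from $K(g)$. Hence it is disjoint from $K(g')$ for some rational $g_j'\in g_j+\Sigma$, and $Q(g')\subset Q(g)$. Every rational $p'\in p+\varepsilon\omega^c+\Sigma$ is then in $P(K(g'))$, hence in the closure of $Q(g)$. Therefore this closure contains $p+\varepsilon\omega^c$, and letting $\varepsilon\to0$, it contains $p$.
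\end{proof}

\section{The regularized moment-SOS hierarchy}\label{sec:hier}

Let $Q(g)_d$ be the set of sums $\sum_js_jg_j$ with $s_j\in\Sigma$ and $\deg(s_jg_j)\le2d$. To approximate $p^*:=\inf_Kp$, the regularized and penalized hierarchies of \cite[Sec. 5]{H25} compute
\begin{align*}
v_d^*(\varepsilon)&:=\sup\{v:\ p-v-r\in Q(g)_d,\ \|r\|_{L^2(\mu)}\le\varepsilon\},\\
\hat v_d^*&:=\sup\{v-c_{2d}\|r\|_{L^2(\mu)}:\ p-v-r\in Q(g)_d\},
\end{align*}
where $v\in\R$ and $r\in\R[x]_{2d}$. In the second problem $K$ is compact, and $c_{2d}$ is a Bernstein--Markov constant: $\max_K|r|\le c_{2d}\|r\|_{L^2(\mu)}$ for all $r\in\R[x]_{2d}$. The limit of the standard hierarchy is
\[
p_{\rm sos}:=\sup\{v:p-v\in Q(g)\},\qquad\sup\emptyset:=-\infty.
\]

If $\mu$ has the density property, then $\lim_dv_d^*(\varepsilon)\ge p^*$ for each $\varepsilon>0$. Hence $\liminf_dv_d^*(\varepsilon_d)\ge p^*$ when $\varepsilon_d\to0$ slowly enough. (This proviso should be added to \cite[Thm. 7]{H25}. For the Motzkin polynomial and fixed $d$, closedness of $\Sigma\cap\R[x]_{2d}$ gives $v_d^*(\varepsilon)\to-\infty$ as $\varepsilon\to0$.) With the measure of Theorem \ref{thm:closed}, no choice of $\varepsilon_d\to0$ helps.

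\begin{theorem}\label{thm:hier}
Let $\mu$ be as in Theorem \ref{thm:closed}, let $g$ be non-cancelling, and assume that $K$ has nonempty interior. For every $p\in\R[x]$ and every nonnegative sequence $\varepsilon_d\to0$, we have $v_d^*(\varepsilon_d)\to p_{\rm sos}$. If $K$ is compact, then also $\hat v_d^*\to p_{\rm sos}$.
\end{theorem}

\begin{proof}
\emph{Lower limit.} The choice $r=0$ shows that both lower limits are at least $p_{\rm sos}$.

\emph{Upper limit.} Fix a real $v_0>p_{\rm sos}$. By Theorem \ref{thm:closed}, the distance $\delta$ from $p-v_0$ to $Q(g)$ is positive. If $p-v-r\in Q(g)$ and $v\ge v_0$, then $p-v_0-r\in Q(g)$, so $\|r\|_{L^2(\mu)}\ge\delta$. Hence $v_d^*(\varepsilon_d)\le v_0$ as soon as $\varepsilon_d<\delta$.

Let $K$ be compact. The best Bernstein--Markov constants are nondecreasing in $d$. If they were bounded by some $c$, then approximating the indicator of a ball $B\subset K$ by polynomials in $L^2(\mu)$ would give $1\le c\,\mu(B)^{1/2}$, which fails for small $B$. So $c_{2d}\to\infty$. Integrating $v\le p-r$ on $K$ gives $v\le C(1+\|r\|_{L^2(\mu)})$, with $C$ independent of $d$. For large $d$, feasible points with $v\ge v_0$ therefore have objective value at most $C-(c_{2d}-C)\delta<v_0$. Thus $\hat v_d^*\le v_0$ for large $d$.
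\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Motzkin}

Let $m=0$ and $p=1-3x_1^2x_2^2+x_1^4x_2^2+x_1^2x_2^4$, so that $p^*=0$. By the Newton polytope argument, the squares in an SOS decomposition of $p-v$ could only involve $1,x_1x_2,x_1^2x_2,x_1x_2^2$, and the coefficient of $x_1^2x_2^2$ would be nonnegative. So $p_{\rm sos}=-\infty$. With the measure of Theorem \ref{thm:closed}, no polynomial $p-v$ is an $L^2(\mu)$ limit of SOS, and $v_d^*(\varepsilon_d)\to-\infty$ whenever $\varepsilon_d\to0$.

\subsection{Prestel and Delzell}

Let $g=(x_1-\frac12,\,x_2-\frac12,\,1-x_1x_2)$ and $p=\frac{17}4-x_1^2-x_2^2$, see \cite[Ex. 6.3.1]{PD01} and \cite[Sec. 6.4]{H25}. The set $K$ is compact with nonempty interior, and $p^*=0$. The list is non-cancelling, with $a_0=(1,-1)$ and $a_1=(1,1)$. Elements of $Q(g)$ of even degree have a leading form which is nonnegative at $a_0$, so $p_{\rm sos}=-\infty$. The measure of Theorem \ref{thm:closed} meets all the requirements of \cite[Assumptions 1 and 2]{H25} except the Carleman condition. Yet the regularized and the penalized bounds both tend to $-\infty$.

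\subsection{The endpoint}\label{ex:endpoint}

Fix $N\in\N$. Let $\xi_j:=2^j$ and $a_j:=2^{-j(j-1)/2}$ for $j\ge1$, and consider on $\R$ the measure
\[
\mu:=\sum_{j\ge1}a_j^4\,\xi_j^{-2N-1}\,\delta_{\xi_j}.
\]
Lacunary measures of this type are classical, see \cite{BS98}. For $k\ge i$, the polynomial $\prod_{l\le k,\,l\ne i}(1-x/\xi_l)$ vanishes at $\xi_j$ for $j\le k$, $j\ne i$. Its modulus at $\xi_j$ is at most $1/a_j$ for $j>k$, and its value at $\xi_i$ has a nonzero limit as $k\to\infty$. So it converges in $L^4(\omega^N\mu)$ to a nonzero multiple of the indicator of $\xi_i$, and polynomials are dense in $L^4(\omega^N\mu)$.

On the other hand, $F(z):=\prod_{l\ge1}(1-z/\xi_l)$ satisfies $|F'(\xi_j)|\ge c/(a_j\xi_j)$ with $c>0$, and its minimum modulus on the circles $|z|=3\cdot2^k$ grows faster than any power of the radius. By the residue theorem, the nonzero functional $f\mapsto\sum_jf(\xi_j)/F'(\xi_j)$ annihilates $\R[x]$. It is bounded by a multiple of $\sup_j|f(\xi_j)|a_j\xi_j^2\le\|f\|_{L^4(\omega^{N+5}\mu)}$. So $(W_4)$ fails, and by Theorem \ref{thm:line} so does the density property. Placing $\mu$ on a coordinate axis shows that, in every dimension, polynomial density in $L^4(\omega^N\mu)$ for one fixed $N$ does not imply the density property.

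\subsection{Gibbs measures}

Let $\mu=e^{-V(x)}dx$ with $V$ a coercive polynomial. Such a measure need not satisfy the Carleman condition; the proof of \cite[Lemma 3]{H25} requires a positive definite leading form. Indeed, for $V=x_1^2+(x_2-x_1^3)^2$, Jensen's inequality gives
\[
\int x_2^{2k}\,d\mu\ge\int x_1^{6k}\,d\mu=\sqrt\pi\,\Gamma(3k+\tfrac12),
\]
so the terms $(\int x_2^{2k}d\mu)^{-1/(2k)}$ of the Carleman series are $O(k^{-3/2})$.

Nevertheless Theorem \ref{thm:suff} applies to every coercive $V$, by a fibering argument in the spirit of \cite[Sec. 8]{PS08}. By semialgebraicity, $V\ge c|x|^\theta-C$ with $c,\theta>0$. Let $h\in L^{5/4}(\mu)$ annihilate $\R[x]$, and let $f\in\R[x]$. By H\"older's inequality, $z\mapsto\int e^{izV}fh\,d\mu$ is analytic for $|\mathrm{Im}\,z|<1/5$. All its derivatives vanish at $0$. So the image of $fh\mu$ under $V$ has zero Fourier transform, and $\int_{\{V\le t\}}fh\,d\mu=0$ for all $t$. The sets $\{V\le t\}$ are compact, hence $h=0$ by Weierstrass' theorem. Polynomials are therefore dense in $L^5(\mu)$, and $\mu$ has the density property.

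\end{document}
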